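# How Many False Edges Does Cross-Validation Leave in a Markov Forest? An Exact Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov forest can be learned by deleting the edges of the Chow-Liu tree whose empirical mutual information falls below a threshold. The effect of choosing this threshold by $K$-fold cross-validation is determined to first order, for sparse forests on $d$ variables and $\log d\ll K\le d^{o(1)}$. With probability tending to one, every true edge is retained, together with
$$(\gamma+o(1))\sqrt{K/\log d}\;\log(K/\log d)$$
false edges. For large folds, $\gamma\approx0.149$, whatever the alphabet and the model parameters. For leave-one-out validation on symmetric binary models, a lattice effect changes the constant to $\gamma\approx0.264$. The selected threshold is located to within $o(1/n)$, where $n$ is the sample size. The gain reported by cross-validation and the loss actually incurred are both found with exact constants. The proofs show that cross-validation places the threshold in an unusually sparse stretch of the noise statistics.

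**Keywords:** Graphical models, Forest distributions, Cross-validation, Overestimation, Poisson approximation.

## 1. Introduction

Tree-structured graphical models are attractive when variables far outnumber samples, because the maximum-likelihood tree is easy to compute (Chow and Liu, 1968). If the true graph is disconnected, that tree must be pruned. The algorithm CLThres of Tan, Anandkumar and Willsky (2010, 2011) prunes it at a threshold $\varepsilon_n$ and is consistent for a wide range of deterministic thresholds. Its authors leave open how to balance overestimation against underestimation on a given sample.

A natural response is to let cross-validation choose the threshold, with many folds so that little data is set aside. What does it choose?

Two familiar arguments give opposite answers. For a fixed list of regular models, leave-one-out validation behaves like AIC (Stone, 1977), and in high dimensions AIC keeps the entire Chow-Liu tree. On the other hand, cross-validation estimates the risk almost without bias, and every false edge increases the risk, which suggests that none is kept. We show that neither answer is correct. The number of false edges obeys a law of large numbers on an intermediate scale.

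### 1.1 Main Contributions

First, we find the number of false edges, including the leading constant (Theorem 1). The answer is the same whether one tunes the threshold or the number of edges.

Second, we find the selected threshold, the reported gain in log-likelihood and the true increase in risk (Theorem 2).

Third, we identify the mechanism. Uniformly over the relevant thresholds, the cross-validation curve is a smooth trend minus a kernel density estimate of the noise statistics (Proposition 6). The kernel is determined by the fluctuation of a single fold.

### 1.2 Related Work

The closest work is that of Liu et al. (2011), who prune the Chow-Liu tree using a single held-out set. They prove risk bounds, as well as structural consistency for a prescribed number of edges. Tan et al. (2011) propose thresholding as an alternative to validation. Neither paper counts the false edges that validation retains.

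Cross-validation is known to overselect in linear models of fixed dimension (Shao, 1993; Zhang, 1993) and to be structurally inconsistent for Gaussian graphical models (Lyu et al., 2024). Lyu, Kolar and Aragam (2026) show that approximate cross-validation selects a superset of the true structure, and they repair it by a further pruning step. Consistency results in other settings are due to Yang (2007), Zou et al. (2020) and Pein and Shah (2021). Breiman (1996) attributes the poor behavior of leave-one-out subset selection to instability. These works do not give a first-order law for the size of the overselection.

We borrow two ideas. Tibshirani (2015) shows that the expected optimism of hard thresholding contains a term proportional to the density at the threshold. Proposition 6 is a sample-path counterpart for cross-validation. The optimization that produces our constant is of the kind found in the law of Erdős and Rényi (1970) and in the study of maximal scoring segments (Dembo and Karlin, 1991).

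### 1.3 Organization of Paper

Sections 2 and 3 describe the model and the algorithm. Section 4 states and interprets the scaling law. Section 5 treats the threshold and the risk, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries and Problem Formulation

Let $\mathcal X$ have $r\ge2$ letters. Let $P$ be a distribution on $\mathcal X^d$ that is Markov on a forest with edge set $E$, and put $k=|E|$. For a pair of nodes $e=\{u,v\}$, write $P_e$ for the marginal and $I(P_e)$ for its mutual information in nats. Following Tan et al. (2011), we fix $I_{\inf},\kappa>0$ and assume:

- **(A1)** $I(P_e)\ge I_{\inf}$ for all $e\in E$.
- **(A2)** Every entry of every pairwise marginal is at least $\kappa$.

A pair is *null* if its nodes lie in different components of the forest. We put $L=\log d$ and $q=(r-1)^2$.

### 2.1 Problem Statement

We observe $n=Kb$ independent samples from $P$, divided into $K$ folds of size $b$. The model may vary with $d$, while $r$, $I_{\inf}$ and $\kappa$ stay fixed. We let $d\to\infty$ with
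$$K/L\to\infty,\qquad \log K=o(L),\qquad n/L^3\to\infty. \tag{1}$$
Two regimes are considered.

- **(B1) Large folds.** We have $b/L^2\to\infty$, and the largest component has $d^{o(1)}$ nodes. The alphabet and the parameters are arbitrary.
- **(B2) Small folds.** The fold size $b$ is fixed, $\mathcal X=\{\pm1\}$, the node marginals are uniform, and the components have bounded size.

Leave-one-out validation is the case $b=1$. There, (1) asks that $n\gg\log^3d$ and that $d$ grow faster than every power of $n$. Both regimes allow $k$ to be zero or proportional to $d$. Our task is to describe the forest returned by the following algorithm.

## 3. The Forest Learning Algorithm: Cross-Validated CLThres

1. For each pair $e$, compute its type $\hat P_e$ from all samples and its training type $\hat P_{e,j}$ from the samples outside fold $j$. Let $\hat I_e$ and $\hat I_{e,j}$ be their mutual informations.

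2. Run Kruskal's algorithm with each set of weights, breaking ties in a fixed order. Let $F(m)$ and $F_j(m)$ consist of the first $m$ accepted edges.

3. Let $\ell_{e,j}=\log\big(\hat P_{e,j}/(\hat P_{u,j}\hat P_{v,j})\big)$, and let $g_{e,j}$ be the sum of $\ell_{e,j}$ over the samples in fold $j$.

4. Give a candidate that retains $m_j$ edges in fold $j$ the score
$$\sum_{j=1}^K\ \sum_{e\in F_j(m_j)}g_{e,j}.$$
Up to a term common to all candidates, this is the held-out log-likelihood.

5. Maximize the score in one of two ways.
   - *Threshold tuning.* The candidate $\varepsilon$ retains the edges of $F_j(d-1)$ with $\hat I_{e,j}\ge\varepsilon$. For a maximizer $\hat\varepsilon$, output $\hat E=\{e\in F(d-1):\hat I_e\ge\hat\varepsilon\}$.
   - *Order tuning.* The candidate $m$ has $m_j=m$ for all $j$. For a maximizer $\hat k$, output $\hat E=F(\hat k)$.

Any maximizer may be used. Empty cells in a training type have vanishing probability, so they may be handled arbitrarily. The *gain* of a candidate is its score minus the score of the true order $k$.

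## 4. The Number of False Edges

### 4.1 Scaling Law for Overestimation

Let $W$ be standard normal under (B1). Under (B2), let $W$ be a sum of $b$ independent uniform signs divided by $\sqrt b$. Define
$$\psi(t)=\mathbb E\big[W\mathbf 1\{W>t\}\big],\qquad \Lambda(s)=\frac s2-\int_{\mathbb R}\big(1-e^{-s\psi(t)}\big)\,dt.$$
We have $\psi\ge0$ and $\int\psi=\mathbb EW^2=1$. Thus $\Lambda$ is strictly convex, $\Lambda(0)=0$, $\Lambda'(0)=-1/2$, and $\Lambda(s)/s\to1/2$ as $s\to\infty$. It has a unique positive root $s_*$. Put
$$\mu=\Lambda'(s_*)>0,\qquad \gamma=\frac1{4s_*\mu}.$$

**Theorem 1 (Scaling Law for False Edges)** *Assume (A1), (A2), (1), and either (B1) or (B2). For both threshold tuning and order tuning, $\mathbb P(E\subset\hat E)\to1$, and*
$$\frac{|\hat E\setminus E|}{\sqrt{K/\log d}\;\log(K/\log d)}\longrightarrow\gamma\qquad\text{in probability.}$$

### 4.2 Interpretation of Result

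Under (B1), $\psi$ is the standard normal density. Numerically, $s_*\approx6.18$ and $\gamma\approx0.149$. To first order, the number of false edges depends only on $K$ and $d$. In particular, collecting more samples with the same number of folds does not reduce it.

For leave-one-out validation, $\psi=\frac12\mathbf 1_{[-1,1)}$. Let $y\approx1.5936$ be the positive root of $y=2(1-e^{-y})$. Then $s_*=2y$ and $\mu=(y-1)/2$, so
$$|\hat E\setminus E|=\frac{1+o_P(1)}{4y(y-1)}\sqrt{\frac n{\log d}}\;\log\frac n{\log d},\qquad \frac1{4y(y-1)}\approx0.264.$$
Within the range (1), more samples therefore produce more false edges. A suitable deterministic threshold recovers $E$ exactly from the same data.

### 4.3 Proof Idea

Put
$$N=\tfrac12\sqrt{K/L},\qquad\tau=\log N.$$
We place the null pairs on a line according to their empirical mutual information, in units for which removing one fold moves a pair by about $-W$. The extreme positions form an approximate Poisson process. Its intensity $\lambda$ varies on the length scale $N$, and about $N\lambda(\theta)$ pairs lie above a threshold $\theta$.

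A pair well above $\theta$ is selected in almost every fold. It is credited with nearly its whole in-sample log-likelihood ratio, about $2L$. In units of $K/N$, these credits total $\lambda(\theta)/2$.

A pair at $\theta+t$, close to the threshold, is dropped in the folds whose held-out data favor it most. This costs $\psi(t)$ in the same units. The mean total cost is $\lambda(\theta)$, twice the credit, so a typical threshold has negative gain.

However, the maximization searches through about $N$ nearly independent windows, and some of them are depleted. A fixed proportional depletion has probability exponentially small in $\lambda$, so it can be found up to intensities of order $\log N$. The best window has $\lambda\sim\tau/(s_*\mu)$, which leaves $N\tau/(s_*\mu)$ false edges above the threshold.

## 5. The Selected Threshold and Its Risk

Let $\hat G$ be the maximal gain. For a forest $F$, let $\hat P^F$ be the maximum-likelihood distribution on $F$.

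**Theorem 2 (Threshold, Reported Gain and True Loss)** *Under the assumptions of Theorem 1, threshold tuning gives*
$$n\hat\varepsilon=2L-\tfrac12\log K+\tfrac{q-1}2\log(2L)-\log\log(K/L)-\log\big(2\sqrt2\,\gamma\,\Gamma(q/2)\big)+o_P(1).$$
*For either form of tuning,*
$$\hat G=\big(1/s_*+o_P(1)\big)\sqrt{KL}\,\log(K/L),$$
$$n\Big[D(P\|\hat P^{\hat E})-D(P\|\hat P^{E})\Big]=\big(2\gamma+o_P(1)\big)\sqrt{KL}\,\log(K/L).$$

Thus cross-validation reports a diverging improvement over the true forest while incurring a diverging loss. The ratio of the reported gain to the true loss tends to $2\mu$. This is about $0.54$ for large folds and $0.59$ for leave-one-out validation.

## 6. Conclusion

With many folds, cross-validation prunes the Chow-Liu tree at a chance gap in the noise. The position of this gap is predictable enough to give an exact scaling law.

The results are asymptotic, and we give no rate of convergence. They do not cover $K=O(\log d)$, components of polynomial size, or small folds for general alphabets. The fluctuations of $|\hat E\setminus E|$ also remain to be determined.

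## Appendix A. Excluding Small and Large Forests

Throughout, $d$ is large, and "w.h.p." means with probability tending to one. Constants $c,C>0$ depend only on the fixed quantities in the assumptions. We write $\operatorname{av}_j=K^{-1}\sum_j$ and $\eta=\sqrt{L/n}$. Note that $b\eta^2=L/K=1/(4N^2)$.

Let $\tilde P_{e,j}$ be the type of fold $j$. Let $\mathcal G$ be the event that, for all $e$ and $j$, in Euclidean norm,
$$\|\hat P_e-P_e\|+\|\hat P_{e,j}-P_e\|\le C\eta,\qquad b\|\tilde P_{e,j}-P_e\|^2\le CL,\qquad \operatorname{av}_j\,b\|\tilde P_{e,j}-P_e\|^2\le C.$$
Hoeffding's inequality gives the first two bounds. The third is a Chernoff bound for $K\ge L$ independent subexponential variables. For large $C$ we have $\mathbb P(\mathcal G^c)\le d^{-5}$.

Put $Z_e=n\hat I_e$ and $Z_{e,j}=(n-b)\hat I_{e,j}$. On $\mathcal G$, null pairs have $Z_e\le CL$, and all pairs satisfy
$$g_{e,j}=Z_e-Z_{e,j}+O(L/K),\qquad \sum_j(Z_e-Z_{e,j})=Z_e+O(1),\qquad \sum_jg_{e,j}=Z_e+O(1). \tag{2}$$
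To see this, note that the gradient of $I$ along the simplex at $\hat P_{e,j}$ is $\ell_{e,j}$. Taylor's formula gives
$$Z_e=Z_{e,j}+g_{e,j}+O\big(n\|\hat P_e-\hat P_{e,j}\|^2\big).$$
Since $\hat P_e-\hat P_{e,j}=(\tilde P_{e,j}-\hat P_e)/(K-1)$, each remainder is $O(L/K)$ and their sum is $O(1)$. Expanding at $\hat P_e=\operatorname{av}_j\hat P_{e,j}$ instead gives the middle identity, and the last one follows.

**Lemma 3** *The following hold on $\mathcal G$.*

*(a) $F(k)=F_j(k)=E$ for all $j$. All later edges are null pairs.*

*(b) A candidate that omits a true edge in some fold has gain at most zero.*

*(c) The order $k+m$ has gain at most $CLm$. The same holds for a threshold that retains $E$ and an average of $m$ null pairs per fold, provided Kruskal's algorithm rejects no null pair above that threshold.*

**Proof** (a) By (A2), every edge channel is a mixture that gives weight at least $\kappa$ to a constant channel. Let $f\notin E$ join two nodes of one component, and let $e$ lie on the path between them. Data processing and convexity give $I(P_f)\le(1-\kappa)I(P_e)$. Hence, on $\mathcal G$, the pair $f$ is examined after every edge of its path. Null pairs are examined after all of $E$.

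(b) Consider an order $m<k$. Among subsets of $E$ of size $k-m$, the set $T_j=E\setminus F_j(m)$ minimizes $\sum Z_{e,j}$, and $T=E\setminus F(m)$ minimizes $\sum Z_e$. Therefore
$$\sum_{e\in T_j}(Z_e-Z_{e,j})\ge\sum_{e\in T}(Z_e-Z_{e,j}).$$
By (2), the omitted score is at least $\sum_{e\in T}(Z_e-CL)>0$.

A threshold that omits a true edge retains no null pair. Each true edge $e$ is omitted in the folds where $Z_{e,j}$ is smallest. The average of $Z_e-Z_{e,j}$ over these folds is at least its average over all folds. Hence the average of $g_{e,j}$ over them is at least $(Z_e-CL)/K>0$.

(c) Reverse both arguments. The null pairs accepted by Kruskal's algorithm maximize the weight among sets of the same size that form a forest with $E$. A threshold retains a null pair in the folds where $Z_{e,j}$ is largest. Now use (2) and $Z_e\le CL$. ∎

Call a function $h_e(X_u,X_v)$ of a null pair *degenerate* if its conditional mean given either variable is zero. If $T$ is a set of null pairs, $E\cup T$ is a forest, and each $h_e$ is degenerate, then
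$$\mathbb E\exp\sum_{e\in T}h_e\le\exp\Big(\tfrac12\sum_{e\in T}\|h_e\|_\infty^2\Big). \tag{3}$$
Indeed, $T$ is a forest on the independent components of $P$. Root it and reveal parents before children. The terms are then martingale differences, and Hoeffding's lemma applies.

Write $T_j(m)=F_j(k+m)\setminus E$.

**Lemma 4** *There is a random variable $\Xi=O_P(K\tau)$ such that, w.h.p., for all $m_1,\dots,m_K\in\{0,\dots,d-1-k\}$,*
$$\sum_j\sum_{e\in T_j(m_j)}g_{e,j}\le\Xi-cL\operatorname{av}_jm_j.$$

**Proof** *Step 1: w.h.p., every edge of every training tree has $\hat I_{e,j}\ge c\eta^2$.* It suffices to show that any two nodes $v,v'$ have a common neighbor in the graph $\{e:\hat I_{e,j}\ge c\eta^2\}$.

Fix $j,v,v'$, and put $n'=n-b$. At least half the nodes of a forest have degree at most two. We can therefore choose a set $V_0$ of at least $d/4-2$ such nodes that are pairwise nonadjacent and differ from $v,v'$. Condition on the training data outside $V_0$. The entries at nodes of $V_0$ are then independent, and each letter has probability at least $\kappa^2$.

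Fix a letter and a node $u\in V_0$. Let $z\in\{0,1\}^{n'}$ indicate that letter at $u$. Let $a,a'$ be its empirically centered indicator vectors at $v,v'$. If the training marginals obey $\mathcal G$, the entries of $a,a'$ have absolute values in $[\kappa/2,1]$.

On some set of at least $n'/2$ coordinates, $a_la'_l$ has constant sign. On that set, add $h\operatorname{sgn}(a_l)$ to $\mathbb P(z_l=1)$. The means of $\langle a,z\rangle$ and $\langle a',z\rangle$ are affine in $h$, with slopes of absolute value at least $\kappa n'/4$.

Put $t=c_0\sqrt{n'L}$. Some $h\in[0,33t/(\kappa n')]$ makes both means at least $2t$ in absolute value. By Chebyshev's inequality, the event
$$\min\{|\langle a,z\rangle|,|\langle a',z\rangle|\}\ge t$$
has probability at least $1/2$ under the modified law. The likelihood ratio has second moment at most $\exp(2n'h^2/\kappa^2)\le\sqrt d$ if $c_0$ is small. By the Cauchy-Schwarz inequality, the original probability is at least $1/(4\sqrt d)$.

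On this event, Pinsker's inequality shows that $u$ is a common neighbor. All nodes of $V_0$ fail with probability at most $e^{-c\sqrt d}$. A union bound completes the step.

*Step 2: decomposition.* For a null pair, decompose under $P_uP_v$:
$$\ell_{e,j}(x,x')=\bar\ell+\alpha(x)+\alpha'(x')+\ell^\circ(x,x'),$$
where $\alpha,\alpha'$ are centered and $\ell^\circ$ is degenerate. When the training types obey $\mathcal G$,
$$\bar\ell=-\hat I_{e,j}+O(\eta^3),\qquad \|\alpha\|_\infty+\|\alpha'\|_\infty\le C\eta^2,\qquad\|\ell^\circ\|_\infty\le C\eta. \tag{4}$$
Indeed, $\|\ell_{e,j}\|_\infty=O(\eta)$. Averaging $\ell_{e,j}$ over one training marginal gives minus a divergence, which is $O(\eta^2)$. Averaging over both gives
$$-D(\hat P_{u,j}\hat P_{v,j}\|\hat P_{e,j})=-\hat I_{e,j}+O(\eta^3).$$
The true marginals differ from the training marginals by $O(\eta)$, and (4) follows.

Let $Y_j(m)$ and $A_j(m)$ be the sums of the degenerate parts and of the single-node parts, over $T_j(m)$ and over fold $j$. By Step 1, for some constant $c_1>0$,
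$$\sum_{e\in T_j(m)}g_{e,j}\le-3c_1mb\eta^2+Y_j(m)+A_j(m). \tag{5}$$
Condition on training data for fold $j$ that satisfy Step 1 and the training bounds in $\mathcal G$. By (3),
$$\mathbb Ee^{sY_j(m)}\le e^{Cs^2mb\eta^2}. \tag{6}$$

*Step 3: the single-node parts.* Under (B1), the event $\mathcal G$ gives $|A_j(m)|\le Cm\eta^2\sqrt{bL}\le c_1mb\eta^2$.

Under (B2), first let $m\le\eta^{-2}$. Each held-out sample contributes a centered term of size at most $Cm\eta^2$, so $A_j(m)$ also satisfies (6). We absorb it into $Y_j(m)$.

For $m>\eta^{-2}$ we bound the degrees in $T_j(m)$. Choose $\Delta$ with $L\ll\Delta\ll\min(L^2,n/L^2)$. For a null pair, Taylor expansion shows that $n'\sqrt{2\hat I_{e,j}}$ is within $O(L)$ of the absolute training sum of $X_uX_v$. By Cramér's moderate deviation theorem, stated in (11) below, this absolute sum exceeds a suitable level with probability $(1+o(1))\Delta/d$. The same is true after shifting the level by $O(L)$, because $L\eta\to0$.

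Given the data at $u$, these events keep their probabilities and are independent across the other components, which have bounded size. Thus, w.h.p., every node in every fold has between $\Delta/2$ and $2\Delta$ null partners above the level.

The resulting graph has at most $2d/\Delta$ components. Kruskal's algorithm therefore uses pairs below the level in at most its last $2d/\Delta$ steps. Since $d-1-k\ge cd$, the maximum degree $\Delta_j(m)$ of $T_j(m)$ satisfies
$$\Delta_j(m)\le2\Delta+Cm/\Delta=o(m/L)\qquad(m>\eta^{-2}).$$
Hoeffding's inequality over the held-out samples and the components gives
$$\mathbb P\big(A_j(m)>c_1mb\eta^2\mid\text{training data}\big)\le e^{-cm/\Delta_j(m)}\le d^{-3}.$$
A union bound covers all $m$ and $j$.

*Step 4: conclusion.* Put $\Xi_j=\max_m(Y_j(m)-c_1mb\eta^2)_+$, with $\Xi_j=0$ if the training conditions of Step 2 fail. Taking a small constant $s$ in (6) gives
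$$\mathbb P(\Xi_j>x)\le\sum_{m\ge1}e^{-cx-cm/N^2}\le CN^2e^{-cx}.$$
Hence $\mathbb E\Xi_j\le C\tau$. Take $\Xi=\sum_j\Xi_j$ and sum (5) over $j$. ∎

## Appendix B. The Cross-Validation Curve

In this appendix all pairs are null.

### B.1 Positions

For each node $u$, choose an orthonormal basis of the centered functions in $L^2(P_u)$. For $e=\{u,v\}$, let $Y_e\in\mathbb R^q$ list the products of one basis function of $X_u$ and one of $X_v$. This vector is bounded and centered, with identity covariance. Let $y_{e,j}$ be its sum over fold $j$, divided by $\sqrt b$.

Under (B2), take $Y_e=X_uX_v$, and let $S_e,S_u,S_v$ be the full-sample sums of $X_uX_v,X_u,X_v$. Define
$$\sigma_e=\sum_jy_{e,j}\quad\text{under (B1)},\qquad \sigma_e=\frac{S_e-S_uS_v/n}{\sqrt b}\quad\text{under (B2)}.$$
The position of $e$, its training position and its fold fluctuation are
$$t_e=\|\sigma_e\|,\qquad t_{e,j}=(n-b)\sqrt{2\hat I_{e,j}/b},\qquad w_{e,j}=\langle\sigma_e/t_e,\,y_{e,j}\rangle.$$
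If $t_e=0$, use any unit vector in place of $\sigma_e/t_e$. Uniformly on $\mathcal G$, we have $\|y_{e,j}\|\le C\sqrt L$, $t_e\le CK/N$, and
$$t_{e,j}=\|\sigma_e-y_{e,j}\|+o(1),\qquad n\sqrt{2\hat I_e/b}=t_e+o(1), \tag{7}$$
$$g_{e,j}=\frac{t_ew_{e,j}}{K-1}+O(N^{-2}),\qquad |g_{e,j}|\le\frac{C(1+\|y_{e,j}\|)}N. \tag{8}$$

To verify these, consider a type within $O(\eta)$ of $P_uP_v$, and let $\bar Y$ be the mean of $Y_e$ under it. Taylor expansion gives $\sqrt{2I}=\|\bar Y\|+O(\eta^2)$ and $\ell=\langle\bar Y,Y_e\rangle+O(\eta^2)$. The second expansion yields (8). The first yields (7) under (B1), with error $O(L/\sqrt b)$.

Under (B2), let $\rho$ be the covariance under the type and let $m_u,m_v=O(\eta)$ be the two means. The quadratic term of $I$ in $\rho$ is $\rho^2/[2(1-m_u^2)(1-m_v^2)]$, and the cubic term is $O(|\rho^3m_um_v|)$. Hence $\sqrt{2I}=|\rho|+O(\eta^3)$. Since $n\eta^3\to0$, this gives (7).

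Let $M\sim d^2/2$ be the number of null pairs, and let $f_q$ be the density of $\chi_q$, the norm of a standard Gaussian vector in $\mathbb R^q$. Put
$$\lambda(\theta)=\frac M{\sqrt K}f_q\Big(\frac\theta{\sqrt K}\Big),\qquad f_q(z)=\frac{z^{q-1}e^{-z^2/2}}{2^{q/2-1}\Gamma(q/2)}. \tag{9}$$
Write $\theta[a]$ for the solution of $\lambda(\theta)=a$ on the decreasing branch. Set $\theta_0=\theta[N^3]$ and $\theta_1=\theta[N^{-2}]$. Since $\log K=o(L)$, uniformly on $[\theta_0,\theta_1]$,
$$\theta\sim2\sqrt{KL}=K/N,\qquad(\log\lambda)'(\theta)\sim-1/N,\qquad\int_\theta^\infty\lambda\sim N\lambda(\theta). \tag{10}$$

### B.2 Poisson Approximation

We use two published results.

*Moderate deviations* (von Bahr, 1967; Fang, Liu and Shao, 2023). Let $Y_l$ be independent, identically distributed, bounded, centered vectors in $\mathbb R^q$ with identity covariance. For $0\le z\le cn^{1/6}$,
$$\mathbb P\Big(\Big\|\sum_{l\le n}Y_l\Big\|>z\sqrt n\Big)=\mathbb P(\chi_q>z)\Big(1+O\Big(\frac{1+z^3}{\sqrt n}\Big)\Big). \tag{11}$$
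The constants depend only on $q$ and the bound on the vectors.

*Poisson approximation* (Arratia, Goldstein and Gordon, 1989, Theorem 2). Let $J_i$ be indicators with means $p_i$, each independent of the family outside a neighborhood $\mathcal N_i\ni i$. Their joint law is within total variation distance
$$4\sum_i\sum_{i'\in\mathcal N_i}\big(p_ip_{i'}+\mathbf 1\{i'\ne i\}\,\mathbb EJ_iJ_{i'}\big) \tag{12}$$
of the law of independent Poisson variables with the same means.

Let $\nu(\cdot)=\sum_e\mathbb P(t_e\in\cdot)$.

**Lemma 5** *(a) Uniformly for $\theta\in[\theta_0,\theta_1]$,*
$$\nu([\theta,\infty))\sim N\lambda(\theta),\qquad\nu([\theta,\theta+a))=(a+o(1))\lambda(\theta).$$
*The second statement holds for every fixed $a>0$ under (B1), and for $a=2/\sqrt b$ under (B2). In both regimes, $\nu([\theta,\theta+a])\le(\omega(a)+o(1))\lambda(\theta)$, where $\omega(a)\to0$ as $a\to0$.*

*(b) W.h.p., no two pairs with $t_e\ge\theta_0$ touch a common component. The same holds, for every $j$, for the pairs with $t_{e,j}\ge\theta_0$.*

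*(c) The positions in $[\theta_0,\infty)$ can be coupled to agree w.h.p. with a Poisson process of mean measure $\nu$ on that set.*

**Proof** (a) Under (B1), the relative error in (11) is $O(L^{3/2}/\sqrt n)=o(1/N)$. Thus $\nu([\theta,\infty))=\int_\theta^\infty\lambda+o(\lambda(\theta))$, which gives all the claims.

Under (B2), put $U=S_uS_v/n$. Given $S_e=s$, we have $U=(R_+^2-R_-^2)/n$, where $R_\pm$ are independent sums of $(n\pm s)/2$ uniform signs. So $U$ has exponential tails, uniformly in $s$. In particular, $|U|\le CL$ except with probability $d^{-3}$. Since $L=o(N)$ in this regime, the tail estimate follows from (10) and (11).

Uniformly for $s=O(\sqrt{nL})$, the conditional law of $U$ converges to that of $U_\infty$, half the difference of two independent $\chi_1^2$ variables. This law has no atoms. For $s\equiv n\pmod 2$ with $|s-\sqrt b\,\theta|\le CL$, the de Moivre-Laplace theorem gives
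$$\mathbb P(S_e=s)\sim n^{-1/2}f_1(\theta/\sqrt K).$$
Summing over $s$, and using the exponential tails and the symmetry of $\sigma_e$, we obtain
$$\frac{\nu([\theta,\theta+a))}{\lambda(\theta)}=\frac2{\sqrt b}\;\mathbb E\,\#\big\{s\equiv n\ (\mathrm{mod}\ 2):\ s-U_\infty\in\sqrt b\,[\theta,\theta+a)\big\}+o(1).$$
For $a=2/\sqrt b$ the count is exactly one. For smaller $a$, its mean is the probability that $U_\infty$ modulo $2$ lies in an arc of length $a\sqrt b$. This tends to zero with $a$, uniformly over arcs.

(b) For $e\ne e'$, let $\varrho$ be the operator norm of the cross-covariance of $Y_e$ and $Y_{e'}$. It is zero unless $e,e'$ join the same two components. In that case $\varrho\le1-\kappa$. Indeed, the cross-covariance is then a tensor product of two single-node cross-covariances, at least one of which involves distinct nodes $u,u'$. Their maximal correlation is at most $1-\kappa$, because $P_{uu'}\ge\kappa P_uP_{u'}$.

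If $t_e,t_{e'}\ge\theta_0$ and $\mathcal G$ holds, the sum of $(Y_e,Y_{e'})$ over all samples has squared norm at least $(8-o(1))nL$. Bernstein's inequality, applied on an arbitrarily fine fixed net of directions, bounds the probability by $d^{-4/(1+\varrho)+o(1)}$.

At most $d^{3+o(1)}$ choices of $e,e'$ touch a common component, and at most $d^{2+o(1)}$ join the same two. The sum of their joint probabilities is therefore $O(d^{-c})$. The same argument applies to training positions, and there are only $d^{o(1)}$ folds.

(c) Apply (12) to the indicators $\mathbf 1\{t_e=t\}$ for $t\ge\theta_0$. Two indicators are neighbors when their pairs touch a common component. The joint terms were bounded in (b). Since $\mathbb P(t_e\ge\theta_0)=d^{-2+o(1)}$, the product terms total at most $d^{-1+o(1)}$. ∎

Fix a small $\delta>0$ and let
$$\Theta=\big[\theta[N^2],\ \theta[\delta\tau]\big].$$
This interval has length $O(N\tau)$, and $\lambda\ge\delta\log N$ on it. Poisson tail bounds and a union bound over a grid give the following w.h.p., uniformly in $\theta\in\Theta$.

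- **(P1)** Each unit interval within distance $\tau+1$ of $\theta$ contains at most $C_\delta\lambda(\theta)$ positions.
- **(P2)** For each fixed $\beta>0$ there is $a>0$ such that each interval of length $2a$ in that range contains at most $\beta\lambda(\theta)$ positions.
- **(P3)** There are $(1+o(1))N\lambda(\theta)$ positions in $[\theta,\infty)$, and none above $\theta_1$.

For (P2), use $\mathbb P(\mathrm{Poisson}(\omega\lambda)\ge\beta\lambda)\le(e\omega/\beta)^{\beta\lambda}$, which is below $N^{-2}$ for small $\omega$.

By (2), (7), (8), (10) and (P3), all pairs with $t_e\ge\theta_0$ satisfy, uniformly,
$$t_{e,j}=t_e-w_{e,j}+o(1),\qquad Ng_{e,j}=(1+o(1))w_{e,j}+o(1),\qquad\sum_jg_{e,j}\sim Z_e\sim2L. \tag{13}$$

### B.3 Uniform Approximation of the Gain

Identify a threshold $\varepsilon$ with $\theta=(n-b)\sqrt{2\varepsilon/b}$. By Lemma 5(b), a threshold $\theta\in\Theta$ retains $m_j(\theta)=\#\{e:t_{e,j}\ge\theta\}$ null pairs in fold $j$. Its gain is
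$$G(\theta)=\sum_{j,e}g_{e,j}\mathbf 1\{t_{e,j}\ge\theta\}.$$
Put $\bar m(\theta)=\operatorname{av}_jm_j(\theta)$ and
$$H(\theta)=\frac{\lambda(\theta)}2-\sum_{e:\,|t_e-\theta|\le\tau}\psi(t_e-\theta).$$
Below, $\lambda$ stands for $\lambda(\theta)$. An error is $o(\lambda)$ if its ratio to $\lambda$ tends to zero in probability, uniformly on $\Theta$.

**Proposition 6** *Uniformly for $\theta\in\Theta$:*

*(a) $G(\theta)=(K/N)\,[H(\theta)+o(\lambda)]$.*

*(b) We have $\bar m(\theta)\sim N\lambda$ and $\operatorname{av}_j|m_j(\theta)-\bar m(\theta)|=o(\lambda)$. The jumps of $\bar m$ are $o(\lambda)$.*

*(c) If $m=\bar m(\theta)+o(\lambda)$, the order $k+m$ has gain $(K/N)\,[H(\theta)+o(\lambda)]$.*

**Proof** We first record two facts. Because $K\gg L$, they hold w.h.p. for all pairs simultaneously, and so they apply to the extreme pairs.

First, for all $e$ and all integers $i\ge0$,
$$\operatorname{av}_j(1+\|y_{e,j}\|^2)\mathbf 1\{\|y_{e,j}\|\ge i\}\le C(e^{-ci^2}+N^{-2}). \tag{14}$$
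The $y_{e,j}$ are independent over $j$ and uniformly sub-Gaussian. A small multiple of each summand therefore has exponential moment at most $1+Ce^{-ci^2}$. Chernoff's bound gives (14) with failure probability $d^{-3}$. On $\mathcal G$, only $O(\sqrt L)$ values of $i$ need checking.

Second, suppose $e,e'$ touch four distinct components. Then the empirical distribution function of $(w_{e,j},w_{e',j})_{j\le K}$ is uniformly within $o(1)$ of that of two independent copies of $W$. To see this, apply the Vapnik-Chervonenkis inequality to the independent vectors $(y_{e,j},y_{e',j})$ and to products of two half-spaces. The error is $O(\sqrt{L/K})$, simultaneously for all $e,e'$ and all directions. Every unit projection of $y_{e,j}$ has the law of $W$ under (B2). Under (B1), it converges to that law uniformly by the Berry-Esseen theorem.

(a) Let $\chi_{e,j}=\mathbf 1\{t_{e,j}\ge\theta\}-\mathbf 1\{t_e\ge\theta\}$. By (13) and (P3),
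$$\sum_{t_e\ge\theta}\sum_jg_{e,j}\sim2LN\lambda=\frac KN\cdot\frac\lambda2.$$
Hence
$$\frac NKG(\theta)=\frac\lambda2+\sum_e\operatorname{av}_j(Ng_{e,j}\chi_{e,j})+o(\lambda). \tag{15}$$
We claim that, for each fixed large $A$,
$$\sum_{e:\,|t_e-\theta|>A}\operatorname{av}_j(1+\|y_{e,j}\|)\,|\chi_{e,j}|\le C_\delta e^{-cA^2}\lambda+o(\lambda). \tag{16}$$
By (7), $\chi_{e,j}\ne0$ forces $\|y_{e,j}\|\ge|t_e-\theta|-1$. We treat three ranges.

- If $A<|t_e-\theta|\le\tau$, sum (14) over unit intervals and use (P1). This gives $C_\delta\lambda(e^{-cA^2}+\tau N^{-2})$.
- If $t_e>\theta+\tau$, then (14) and (P3) give $CN\lambda(e^{-c\tau^2}+N^{-2})=o(\lambda)$.
- If $t_e<\theta-\tau$, the total contribution is at most
$$\operatorname{av}_j\sum_e\mathbf 1\{t_{e,j}\ge\theta_0\}\,(1+\|y_{e,j}\|)\,\mathbf 1\{\|y_{e,j}\|\ge\tau-1\}. \tag{17}$$

The quantity (17) does not depend on $\theta$, and $t_{e,j}$ is independent of $y_{e,j}$. On $\mathcal G$, $t_{e,j}$ is within $O(L/\sqrt b)=o(N)$ of $\|\sum_{i\ne j}y_{e,i}\|$. By (10) and (11), $\sum_e\mathbb P(t_{e,j}\ge\theta_0)=O(N^4)$. So (17) has mean $O(N^4e^{-c\tau^2})\to0$, which proves (16).

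There remain $O(\lambda)$ pairs with $t=t_e-\theta\in[-A,A]$. Discard those for which $t$ is within $a$ of an atom of $W$. By (P2), their number is an arbitrarily small multiple of $\lambda$ when $a$ is small. By (8) and (14), each contributes $O(1)$ to (15).

For every other pair, we combine (13), the convergence of the empirical distributions, and the second-moment bound (14). Uniformly,
$$\operatorname{av}_j(Ng_{e,j}\chi_{e,j})=\mathbb E\big[W(\mathbf 1\{W\le t\}-\mathbf 1\{t\ge0\})\big]+o(1)=-\psi(t)+o(1).$$
By (P1), the terms of $H$ with $|t|>A$ total at most $C_\delta e^{-cA^2}\lambda$. Letting $d\to\infty$, then $a\to0$ and $A\to\infty$, proves (a).

(b) We have $m_j(\theta)=\#\{e:t_e\ge\theta\}+\sum_e\chi_{e,j}$. Remove the same distant and discarded pairs as in (a). By Lemma 5(b), the remaining pairs touch distinct components.

As functions of $j$, their indicators $\mathbf 1\{t_{e,j}\ge\theta\}$ have means $\mathbb P(W\le t_e-\theta)+o(1)$ and pairwise covariances $o(1)$. Their sum has empirical variance $O(\lambda)+o(\lambda^2)=o(\lambda^2)$. With (P3), this gives the first two claims.

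The same estimates, with the same limiting means, hold for $\mathbf 1\{t_{e,j}>\theta\}$. This bounds the jumps.

(c) Let $\zeta_{i,j}=1+\|y_{e,j}\|$, where $e$ is the $i$-th null pair accepted in fold $j$. Condition on training data for which $F_j(k)=E$. Bound each norm by the sum of the absolute coordinates, sum over the choices of signs, and apply (3). For any index set $J$ and $s>0$,
$$\mathbb E\exp\Big(s\sum_{i\in J}\zeta_{i,j}\Big)\le\big(2^qe^{s+Cs^2}\big)^{|J|}.$$
For fixed $s$, choose $A_s$ so that replacing $\zeta_{i,j}$ by $\zeta_{i,j}-A_s$ reduces this bound to at most $2^{-|J|}$.

Let $Q_j(m)$ be the maximum of $\sum_{i\in J}(\zeta_{i,j}-A_s)$ over integer intervals $J=(m,m']$ or $(m',m]$, including the empty one. Set $Q_j(m)=0$ if $F_j(k)\ne E$. Then $\mathbb Ee^{sQ_j(m)}\le3$.

By Jensen's inequality, the same bound holds for $\operatorname{av}_jQ_j(m)$, with no independence between folds needed. So w.h.p. $\operatorname{av}_jQ_j(m)\le4\tau/s$ for all $m\le2N^3$.

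By (8), the gain of the order $k+m$ differs from $G(\theta)$ by at most
$$\frac{CK}N\Big(A_s\operatorname{av}_j|m_j(\theta)-m|+\frac{4\tau}s\Big).$$
Now use (b) and $\tau\le\lambda/\delta$, and take $s$ arbitrarily large. ∎

## Appendix C. Proofs of Theorems 1 and 2

**Lemma 7** *Let $\delta<1/(2s_*\mu)$. Then $\sup_\Theta H\ge(1/s_*-o_P(1))\tau$. Moreover, for each fixed $s>0$, uniformly on $\Theta$,*
$$sH(\theta)\le\tau+\lambda\Lambda(s)+o(\lambda). \tag{18}$$

**Proof** By Lemma 5(c), we may assume that the positions form a Poisson process. Its Laplace functional gives
$$\log\mathbb Ee^{sH(\theta)}=\frac{s\lambda}2-\int_{|t-\theta|\le\tau}\big(1-e^{-s\psi(t-\theta)}\big)\,\nu(dt)=\lambda\big(\Lambda(s)+o(1)\big). \tag{19}$$
Under (B1), the last step follows from Lemma 5(a) by Riemann approximation. Under (B2), $\psi$ is a step function whose steps have length $2/\sqrt b$. This is exactly the length for which Lemma 5(a) evaluates $\nu$, so the phase of $\theta$ relative to the lattice does not matter.

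Fix $\beta>0$. Markov's inequality gives
$$\mathbb P\big(sH(\theta)>(1+\beta)\tau+\lambda(\Lambda(s)+\beta)\big)\le N^{-1-\beta}.$$
A grid in $\Theta$ of fixed mesh $a$ has $O(N\tau/a)$ points, so w.h.p. this event occurs at none of them. By (P1) and (P2), moving $\theta$ by at most $a$ changes $H$ by at most $\beta\lambda$ if $a$ is small. Since $\tau\le\lambda/\delta$, (18) follows.

For the lower bound, tilt the law by $e^{s_*H(\theta)}$. By (19) and the differentiability of $\Lambda$, we have $H(\theta)/\lambda\to\mu$ in probability under the tilted law. Since $\Lambda(s_*)=0$, changing back gives
$$\mathbb P\big(H(\theta)\ge(\mu-\beta)\lambda\big)\ge e^{-(s_*\mu+o(1))\lambda}.$$
For small $\beta$, consider the thresholds with
$$(1-2\beta)\tau\le s_*\mu\,\lambda(\theta)\le(1-\beta)\tau.$$
By (10), they form a subinterval of $\Theta$ of length at least $c\beta N$. It contains $N^{1-o(1)}$ points spaced $3\tau$ apart, and the values of $H$ at these points are independent. Each is at least $(\mu-\beta)\lambda$ with probability at least $N^{-1+\beta-o(1)}$.

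Thus, w.h.p., one of these values is at least $(\mu-\beta)(1-2\beta)\tau/(s_*\mu)$. Let $\beta\to0$. ∎

**Proof of Theorem 1** By Proposition 6 and Lemma 7, both forms of tuning satisfy
$$\hat G\ge\big(1/s_*-o_P(1)\big)\,\tau K/N. \tag{20}$$
For order tuning, this uses the integer nearest to $\bar m(\theta)$.

We next exclude the candidates outside the range of Proposition 6.

- A candidate that omits a true edge has nonpositive gain, by Lemma 3(b).
- Among the remaining candidates, thresholds above $\Theta$ and orders $k+m$ with $m\le\bar m(\theta[\delta\tau])$ have gain at most $CLN\delta\tau=C'\delta\tau K/N$. This follows from Lemmas 3(c) and 5(b). The constant $C'$ does not depend on $\delta$, so we may fix $\delta$ with $C'\delta<1/(2s_*)$.
- Thresholds below $\Theta$ and orders $k+m$ with $m\ge\bar m(\theta[N^2])$ have gain at most $O_P(K\tau)-cLN^3$, by Lemma 4. This is negative w.h.p., since $K=4LN^2$.

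Hence the selected threshold corresponds w.h.p. to some $\hat\theta\in\Theta$. For order tuning, the bound on the jumps of $\bar m$ provides $\hat\theta\in\Theta$ with $\hat k-k=\bar m(\hat\theta)+o(\lambda)$. In both cases, Proposition 6 and (20) give $H(\hat\theta)\ge\tau/s_*-o(\lambda)$.

Put $x=\lambda(\hat\theta)/\tau$. By (18), for every fixed $s>0$,
$$s/s_*\le1+x\big(\Lambda(s)+o_P(1)\big).$$
Take $s=s_*\pm h$ with $0<h<s_*$. Since $\Lambda(s_*-h)<0<\Lambda(s_*+h)$,
$$\frac h{s_*\Lambda(s_*+h)}-o_P(1)\le x\le\frac h{s_*|\Lambda(s_*-h)|}+o_P(1).$$
Letting $h\to0$ shows that $x\to1/(s_*\mu)=4\gamma$ in probability. Equivalently,
$$\lambda(\hat\theta)=\big(2\gamma+o_P(1)\big)\log(K/L). \tag{21}$$

By Lemma 3(a), the output contains $E$. Under order tuning, it has $\hat k-k\sim N\lambda(\hat\theta)$ further edges.

Under threshold tuning, a null pair passes the threshold on the full sample when $n\sqrt{2\hat I_e/b}\ge\hat\theta K/(K-1)$. By (7), this means $t_e\ge\hat\theta+o(1)$. By Lemma 5(b), all such pairs are accepted, and by (P3) their number is again asymptotic to $N\lambda(\hat\theta)$.

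Substituting (21) and $N=\frac12\sqrt{K/L}$ completes the proof. ∎

**Proof of Theorem 2** We have
$$n\hat\varepsilon=\frac{K\hat\theta^2}{2(K-1)^2}=\frac{\hat\theta^2}{2K}+o_P(1).$$
By (9) and (10),
$$\lambda(\hat\theta)\sim\frac{d^2(2L)^{(q-1)/2}}{\sqrt{2K}\;\Gamma(q/2)}\;e^{-n\hat\varepsilon}.$$
Comparing with (21) gives the expansion of the threshold.

By (21), $\lambda(\hat\theta)=O_P(\tau)$. Taking $s=s_*$ in (18) therefore gives $H(\hat\theta)\le(1/s_*+o_P(1))\tau$. Together with (20) and $\tau K/N\sim\sqrt{KL}\log(K/L)$, this gives the formula for $\hat G$.

Finally, let $\ell_e=\log\big(\hat P_e/(\hat P_u\hat P_v)\big)$. The forest factorization and the full-sample version of (4) give
$$n\Big[D(P\|\hat P^{\hat E})-D(P\|\hat P^E)\Big]=-n\sum_{e\in\hat E\setminus E}\mathbb E_P\,\ell_e=\sum_{e\in\hat E\setminus E}\big(Z_e+O(n\eta^3)\big).$$
Each term is $(2+o(1))L$ by (13). Theorem 1 completes the proof. ∎

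## References

R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen-Stein method. *Annals of Probability*, 17, 1989.

B. von Bahr. Multi-dimensional integral limit theorems for large deviations. *Arkiv för Matematik*, 7, 1967.

L. Breiman. Heuristics of instability and stabilization in model selection. *Annals of Statistics*, 24, 1996.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 1968.

A. Dembo and S. Karlin. Strong limit theorems of empirical functionals for large exceedances of partial sums of i.i.d. variables. *Annals of Probability*, 19, 1991.

P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23, 1970.

X. Fang, S.-H. Liu, and Q.-M. Shao. Cramér-type moderate deviation for quadratic forms with a fast rate. *Bernoulli*, 29, 2023.

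H. Liu, M. Xu, H. Gu, A. Gupta, J. Lafferty, and L. Wasserman. Forest density estimation. *Journal of Machine Learning Research*, 12, 2011.

Z. Lyu, M. Kolar, and B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822, 2026.

Z. Lyu, W. M. Tai, M. Kolar, and B. Aragam. Inconsistency of cross-validation for structure learning in Gaussian graphical models. In *AISTATS*, 2024.

F. Pein and R. D. Shah. Cross-validation for change-point regression: pitfalls and solutions. arXiv:2112.03220, 2021.

J. Shao. Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88, 1993.

M. Stone. An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society B*, 39, 1977.

V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Scaling laws for learning high-dimensional Markov forest distributions. In *Allerton Conference*, 2010.

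V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning high-dimensional Markov forest distributions: analysis of error rates. *Journal of Machine Learning Research*, 12, 2011.

R. J. Tibshirani. Degrees of freedom and model search. *Statistica Sinica*, 25, 2015.

Y. Yang. Consistency of cross validation for comparing regression procedures. *Annals of Statistics*, 35, 2007.

P. Zhang. Model selection via multifold cross validation. *Annals of Statistics*, 21, 1993.

C. Zou, G. Wang, and R. Li. Consistent selection of the number of change-points via sample-splitting. *Annals of Statistics*, 48, 2020.
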